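\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tod}{\xrightarrow{\ \mathrm{d}\ }}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Uniform Integrability of the OLS Estimators,\\
and of the Convergence of their Moments}
\author{Claude}
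\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing the moments of an estimator by those of its limit law calls for
uniform integrability. For the ordinary least squares estimators in linear
regression, this property was obtained by \citet{AM} from the
Marcinkiewicz--Zygmund inequality. We give a proof, under the same assumptions,
that quotes no moment inequality for sums. A sum $\sum_jU_j$ is the coefficient
of $z$ in $\prod_j(1+zU_j)$, so its modulus is at most the average modulus of
this product on the unit circle. For independent summands the moments of the
product factorize, and only one error has to be estimated at a time. The
convergence of mixed moments follows at once. We also recover the rates of
moment convergence in the canonical central limit theorem, with their exact
constants, by a short power series computation.
\end{abstract}

\section{Introduction}
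\label{sec:intro}

Large-sample inference in regression rests on the normal approximation to the
least squares estimator. We work with the linear model
\begin{equation}
\label{eq.model}
\bm{Y}=\X\bb+\bm{\varepsilon},
\end{equation}
in which $\X=(\bm{x}_1,\ldots,\bm{x}_n)^T\in\RR^{n\times p}$ is nonrandom,
$\bb\in\RR^p$ is unknown, and the errors $\varepsilon_1,\varepsilon_2,\ldots$
are independent with mean $0$ and variance $\sigma^2$. They need not have a
common law. When $\M_n=(m_{il;n})\doteq\X^T\X$ is invertible, the Ordinary
Least Squares (OLS) estimator $\bm{b}=\M_n^{-1}\X^T\bm{Y}$ satisfies
\begin{equation}
\label{eq.OLS}
\bm{b}-\bb=\M_n^{-1}\X^T\bm{\varepsilon}.
\end{equation}

Write $x_{l;j}$ for the $l$th entry of $\bm{x}_j$ and
$\D_n\doteq\diag(\sqrt{m_{11;n}},\ldots,\sqrt{m_{pp;n}})$. The usual conditions
on the design, as $n\to\infty$, are
(i) $m_{ll;n}\to\infty$ for each $l$,
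(ii) $x_{l;n+1}^2/m_{ll;n}\to0$ for each $l$, and
(iii) $\D_n^{-1}\M_n\D_n^{-1}$ tends to a nonsingular matrix $\V^{-1}$;
in this case put $\G_n\doteq\D_n$. One may assume instead that
(iii$'$) $n^{-1}\M_n$ tends to a nonsingular matrix $\V^{-1}$;
in this case put $\G_n\doteq\sqrt{n}\,\mathbf{I}_p$. Either way $\M_n$ is
invertible for all large $n$, the only values of $n$ that we consider, and
\begin{equation}
\label{eq.design}
\G_n\M_n^{-1}\G_n\to\V.
\end{equation}
If, in addition,
(iv) $\sup_j\E\big(\varepsilon_j^2\mathbf{1}_{\{|\varepsilon_j|>c\}}\big)\to0$
as $c\to\infty$, then the classical Central Limit Theorem (CLT) for regression
\citep[Sec.~2.6]{Anderson} states that
\begin{equation}
\label{eq.normal}
\G_n(\bm{b}-\bb)\tod N_p(\bm{0},\sigma^2\V).
\end{equation}

The main theorem of \citet{AM} complements \eqref{eq.normal}: when the errors
have bounded absolute moments of order $R\ge2$, the powers of the normalized
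estimator of order less than $R$ are uniformly integrable, and so their
expectations converge. All the difficulty lies in bounding the $R$th absolute
moment of a weighted sum of the errors. For this they cite the inequality of
\citet{MZ}, whose standard proof goes through symmetrization and Khintchine's
inequality.

Several other routes to such a bound are known. \citet{DJ} add the summands one
at a time and use induction. \citet[Prop.~2.1]{Pinelis} and \citet{Rio} obtain
a second-order estimate for the squared $L^R$ norm, which can be iterated along
the partial sums. Stein's method bounds the moment in terms of a lower power of
itself; see \citet{Chatterjee}, \citet[Prop.~2.2]{CRT} and
\citet[App.~B]{Tropp}. The work closest to ours is that of \citet{Latala}, who
controls $\E|\sum_jU_j|^R$ by means of the products $\prod_j\E|1+U_j/t|^R$,
$t>0$, for independent summands that are nonnegative or symmetric; centered
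summands are then reached by symmetrization. The idea of passing from the sum
to such a product is his. Complex products $\prod_j(1+\mathrm{i}tU_j)$ are
familiar from the proofs of central limit theorems by \citet{SZ} and
\citet{McLeish}. What we add is the observation that, once the parameter runs
over a complex circle, the comparison of the sum with the product is just
Cauchy's coefficient estimate. It then holds for every outcome, and no sign or
symmetry condition is needed. We have not found this argument in the
literature.

Section~\ref{sec:OLS} contains the new proof, for one linear combination of the
estimators and then for several. Section~\ref{sec:rate} treats the rates that
\citet{AM} obtained for the sample mean, in refinement of a result of
\citet{Bahr}. Section~\ref{sec:disc} compares the argument with the earlier
ones.

\section{Uniform integrability by way of a product}
\label{sec:OLS}

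Fix $\ba\in\RR^p$ and let $\xi_n\doteq\ba^T\G_n(\bm{b}-\bb)$. By
\eqref{eq.normal},
\begin{equation}
\label{eq.xi}
\xi_n\tod\xi,\qquad \xi\sim N(0,\sigma^2\ba^T\V\ba).
\end{equation}
With $(\kappa_1,\ldots,\kappa_n)^T\doteq\X\M_n^{-1}\G_n\ba$, relations
\eqref{eq.OLS} and \eqref{eq.design} give
\begin{equation}
\label{eq.weights}
\xi_n=\sum_{j=1}^n\kappa_j\varepsilon_j,
\qquad
s_n^2\doteq\sum_{j=1}^n\kappa_j^2=\ba^T\G_n\M_n^{-1}\G_n\ba\to\ba^T\V\ba.
\end{equation}
In particular, the numbers $s_n\ge0$ are bounded. The class of models and the
two theorems below are Definition~1 and Theorems~1 and~2 of \citet{AM}.

\begin{definition}
A model \eqref{eq.model} is in the class $\mathcal{LM}(R)$ if it satisfies
either (i)--(iv) or (iii$'$) and (iv), and if
$\nu_R\doteq\sup_j\E|\varepsilon_j|^R$ is finite.
\end{definition}

\begin{theorem}
\label{theo.UI1}
Consider a model in $\mathcal{LM}(R)$, $R\ge2$, and let $0<r<R$. Then
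$\{|\xi_n|^r\}$ is uniformly integrable and $\E|\xi_n|^r\to\E|\xi|^r$. When $r$
is an integer, also $\E(\xi_n^r)\to\E(\xi^r)$.
\end{theorem}

\begin{proof}
There is a constant $C>0$, depending only on $R$, such that
\begin{equation}
\label{eq.one}
|1+w|^R\le1+R\re w+C\big(|w|^2+|w|^R\big),\qquad w\in\CC.
\end{equation}
On the disc $|w|\le1/2$ this is Taylor's formula for the smooth function
$(1+2\re w+|w|^2)^{R/2}$. Outside the disc, $|1+w|^R\le3^R|w|^R$ and
$-R\re w\le2R|w|^2$.

The sum $\xi_n$ is the coefficient of $z$ in the polynomial
$\prod_j(1+z\kappa_j\varepsilon_j)$. Hence, with
$z=e^{2\pi\mathrm{i}\theta}$,
\begin{equation}
\label{eq.key}
\xi_n=\int_0^1z^{-1}\prod_{j=1}^n(1+z\kappa_j\varepsilon_j)\ud\theta.
\end{equation}
It follows that
\begin{equation}
\label{eq.bound}
\begin{split}
\E|\xi_n|^R
&\le\int_0^1\prod_{j=1}^n\E|1+z\kappa_j\varepsilon_j|^R\ud\theta\\
&\le\prod_{j=1}^n\Big\{1+C\big(\sigma^2\kappa_j^2+\nu_R|\kappa_j|^R\big)\Big\}
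\le\exp\big\{C(\sigma^2s_n^2+\nu_Rs_n^R)\big\}.
\end{split}
\end{equation}
The first step is Jensen's inequality in $\theta$, followed by Tonelli's
theorem and independence. The second is \eqref{eq.one} with
$w=z\kappa_j\varepsilon_j$, for which $\E(\re w)=0$. The third uses
$1+x\le e^x$ and $|\kappa_j|^R\le s_n^{R-2}\kappa_j^2$.

Since $s_n$ is bounded, $K\doteq\sup_n\E|\xi_n|^R$ is finite. Thus
$\sup_n\E\big(|\xi_n|^r\mathbf{1}_{\{|\xi_n|>c\}}\big)\le Kc^{r-R}\to0$ as
$c\to\infty$, which is the asserted uniform integrability. If a uniformly
integrable sequence converges in distribution, its means converge to the mean
of the limit \citep[Theo.~25.12]{Billingsley}. By \eqref{eq.xi}, this applies
to $|\xi_n|^r$ and, for integer $r$, to $\xi_n^r$.
\end{proof}

We turn to mixed moments. Given $\ba_1,\ldots,\ba_k\in\RR^p$, let
$\mathbf{A}=(\ba_1,\ldots,\ba_k)^T$ and
$\xi_{n,l}\doteq\ba_l^T\G_n(\bm{b}-\bb)$. By \eqref{eq.normal},
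\begin{equation}
\label{eq.xik}
(\xi_{n,1},\ldots,\xi_{n,k})^T\tod(\zeta_1,\ldots,\zeta_k)^T
\sim N_k(\bm{0},\sigma^2\mathbf{A}\V\mathbf{A}^T).
\end{equation}

\begin{theorem}
\label{theo.UI2}
Consider a model in $\mathcal{LM}(R)$, $R\ge2$, and let $r_1,\ldots,r_k\ge0$
have sum $r<R$. Then $\{\prod_l|\xi_{n,l}|^{r_l}\}$ is uniformly integrable and
\[
\E\prod_{l=1}^k|\xi_{n,l}|^{r_l}\to\E\prod_{l=1}^k|\zeta_l|^{r_l}.
\]
When all the $r_l$ are integers, the same holds without the absolute values.
\end{theorem}

\begin{proof}
We may assume $r>0$. Then
$\prod_l|\xi_{n,l}|^{r_l}\le\max_l|\xi_{n,l}|^r\le\sum_l|\xi_{n,l}|^r$, and
each of the $k$ terms of this sum is uniformly integrable by
Theorem~\ref{theo.UI1}. Hence so is the product, and the limits follow from
\eqref{eq.xik} as before.
\end{proof}

\begin{remark}
\label{rem.Rosenthal}
For any independent centered $U_1,\ldots,U_n\in L^R$, the computation
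\eqref{eq.bound} reads
$\E|\sum_jU_j|^R\le\exp\{C\sum_j(\E U_j^2+\E|U_j|^R)\}$. Rescaling the
variables so that the maximum below equals $1$ (the case where it is $0$ being
trivial), we get
\[
\E\Big|\sum_jU_j\Big|^R
\le e^{2C}\max\Big\{\Big(\sum_j\E U_j^2\Big)^{R/2},\ \sum_j\E|U_j|^R\Big\}.
\]
So the same lines prove the upper inequality of \citet{Rosenthal}.
\end{remark}

\section{On the rate of convergence in the canonical CLT}
\label{sec:rate}

Let $Y_1,Y_2,\ldots$ be independent and identically distributed, with mean
$\mu$, variance $\sigma^2\in(0,\infty)$ and central moments $\mu_j$. This is
model \eqref{eq.model} with a single column of ones, and the standardized OLS
estimator is $Z_n\doteq\sqrt{n}(\bar{Y}-\mu)/\sigma$. Let $Z$ be standard
normal and write $(k)_l=k(k-1)\cdots(k-l+1)$. \citet[Theo.~3]{AM} proved the
next result by counting the terms of a multinomial expansion according to
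integer partitions. The counting can be avoided by the cumulant computation
that underlies Edgeworth expansions \citep[see][Ch.~VI]{Petrov}. That
computation is classical, and we claim no novelty for it.

\begin{theorem}
\label{theo.CLT}
Let $r$ be a positive integer with $\E|Y_1|^r<\infty$. Then
$\E(Z_n^r)-\E(Z^r)$ is $O(n^{-1/2})$ for odd $r$ and $O(n^{-1})$ for even $r$.
More precisely, it vanishes for $r=1,2$; for $r=2k+1\ge3$,
\begin{equation}
\label{eq.odd}
\sqrt{n}\,\E(Z_n^{2k+1})\to\frac{k(2k+1)(2k-1)!!\,\mu_3}{3\sigma^3};
\end{equation}
and for $r=2k\ge4$,
\begin{equation}
\label{eq.even}
n\big\{\E(Z_n^{2k})-(2k-1)!!\big\}\to
(2k-1)!!\left\{\frac{(k)_2\mu_4}{6\sigma^4}
+\frac{(k)_3\mu_3^2}{9\sigma^6}-\frac{(k)_2}{2}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
As $Z_n$ has mean $0$ and variance $1$, we may take $r\ge3$. Put $h=n^{-1/2}$
and $\varphi(t)=\sum_{j=0}^r\mu_jt^j/(\sigma^jj!)$. By the multinomial theorem
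and independence, $\E(Z_n^r)/r!$ is the coefficient of $t^r$ in
$\varphi(ht)^n$. As a formal power series,
$\log\varphi(t)=t^2/2+c_3t^3+c_4t^4+\cdots$, where $c_3=\mu_3/(6\sigma^3)$ and,
if $r\ge4$, $c_4=(\mu_4/\sigma^4-3)/24$. Since $n=h^{-2}$,
\[
\varphi(ht)^n=e^{t^2/2}\exp\big(c_3t^3h+c_4t^4h^2+\cdots\big)
=e^{t^2/2}\Big\{1+c_3t^3h+\big(c_4t^4+\tfrac12c_3^2t^6\big)h^2+\cdots\Big\}.
\]
The coefficient of $t^r$ is a fixed polynomial in $h$, to which the omitted
terms contribute $O(h^3)$. The coefficient of $t^{2k}$ in $t^{2l}e^{t^2/2}$ is
$2^l(k)_l(2k-1)!!/(2k)!$. Separating odd and even powers of $t$, we obtain
\begin{align*}
\E(Z_n^{2k+1})&=2k(2k+1)(2k-1)!!\,c_3h+O(h^3),\\
\E(Z_n^{2k})&=(2k-1)!!\,\big\{1+4(k)_2c_4h^2+4(k)_3c_3^2h^2\big\}+O(h^3).
\end{align*}
Inserting the values of $c_3$ and $c_4$ gives \eqref{eq.odd} and
\eqref{eq.even}.
\end{proof}

\section{Discussion}
\label{sec:disc}

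We have proved the uniform integrability theorems of \citet{AM} for every real
$R\ge2$, for both normalizations, and for errors that need not be identically
distributed. The moment bound consists of the numerical inequality
\eqref{eq.one}, the identity \eqref{eq.key} and the display \eqref{eq.bound}.
As in their paper, the CLT \eqref{eq.normal} enters only afterwards, to pass to
the limit. The Marcinkiewicz--Zygmund, Minkowski and generalized H\"older
inequalities of the original proofs are no longer needed. Neither are the hat
matrix and the separate treatment of $r<2$ and $r\ge2$.

The other routes recalled in Section~\ref{sec:intro} either reduce the problem
to symmetric summands or estimate the interaction of one summand with a sum of
others. In the latter case a mixed moment has to be separated, and the
resulting inequality has to be iterated or solved. Here Taylor's formula is
applied at the constant $1$ rather than at a random partial sum, so no mixed
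moment arises. The proof has no symmetrization, coupling, truncation or
recursion.

This simplicity has a cost, though not one that affects
Theorems~\ref{theo.UI1} and~\ref{theo.UI2}. The constant in
Remark~\ref{rem.Rosenthal} grows with $R$ much faster than that of
\citet{Latala}. Also, the factorization in \eqref{eq.bound} uses independence,
whereas the methods of \citet{Pinelis} and \citet{Rio} cover martingale
differences.

\end{document}
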